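# How to Time the Batches Before Staffing for Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manager who feeds a multi-server queue in batches pays for every server and for every batch. Daw, Hampshire, and Pender found that, with Poisson batch epochs and exponential service, the best batch size leaves a cost of order $m^{2/3}$ above that of the offered load $m$. We ask for the best arrival pattern when the manager may choose every epoch and every batch size, using feedback, subject to a limit on the fraction of time that anyone is waiting. For every limit in $(0,1)$ and every service time $S$ with mean one and finite variance, we show that the least excess cost is
$$\min_{\omega\ge1}\{\omega+m(1-\mathrm E\cos\omega S)/\omega\},$$
up to logarithmic factors and an additive constant. We sharpen this in two cases. If $S$ has a density, the cost is of order $\sqrt m$, with an exact constant that does not depend on the distribution. If $S$ takes $d\ge2$ values that satisfy a Diophantine condition, the cost is of order $m^{(d-1)/(2d)}$. In the latter case an unevenly spaced timetable attains the optimal order with no waiting, and no evenly spaced timetable does.

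## 1. Introduction

*A timetable is also a staffing decision.* Daw et al. (2019) showed that batch arrivals are expensive to serve. If batches of size $n$ arrive at Poisson rate $\lambda$ and service is exponential, the safety staffing must be of order $n\sqrt\lambda$. They then observed that in contact tracing the batches are partly of the agency's own making, and they posed the *controlled arrival pattern problem*. It holds the volume $m=\lambda n$ fixed, charges for servers and for batches, and minimizes the total. Their solution has $\lambda$ of order $m^{2/3}$ and a cost of the same order above that of the offered load.

That solution chooses how often batches come but leaves their timing to chance. A manager who controls the rate will often control the epochs too, and can look at the queue before releasing more work. What, then, is the best of all arrival patterns, and what does it cost?

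It is easy to reach order $\sqrt m$ by refilling the idle servers at regular intervals. The difficulty is to decide whether one can do better. Customers who start together may finish in clusters, and a good pattern could meet each cluster with a new batch. We determine how much this can save.

### 1.1. Contributions and Organization

We give three answers, each for the stochastic queue with finitely many servers and each against all feedback policies.

1. *A general law.* For service times of finite variance and a positive waiting allowance, **the characteristic function of the service time determines the optimal cost up to logarithmic factors** (Theorem 1).
2. *Smooth service.* If the service time has a density and batches are large and frequent, **the safety staffing needed to avoid waiting is asymptotically half a batch** (Theorem 2). The factor $\sqrt\lambda$ disappears.
3. *Discrete service.* If there are finitely many durations and they are badly approximable, the optimal exponent is below $1/2$. When nobody may wait, **even spacing loses a power of $m$** (Theorem 3).

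The lower bounds share one tool, an entropy inequality that bounds the unevenness of service starts by the number of idle servers (Lemma 2).

Section 2 reviews related work and Section 3 defines the problem. Sections 4, 5, and 6 present the three results, and Section 7 concludes. The proofs are in the appendix.

## 2. Context and Related Literature

### 2.1. Batch Arrivals and Batching Decisions

The closest work is Proposition 3 in the revised version of Daw et al. (2019), described above. Other studies of large or heavy-tailed batches take the arrival pattern as given (de Graaf et al. 2017, Daw et al. 2020, Jin et al. 2026). Recent work on choosing batch sizes concerns pooled service (Dimitriou and van Leeuwaarden 2026) or clearing a buffer that has no servers behind it (Wang and Pang 2026).

### 2.2. Regular Schedules and Group Repair

Evenly spread arrivals are optimal in many queueing problems (Hajek 1985, Altman et al. 2003). Wu et al. (2026) show that even starts minimize the peak memory of identical jobs whose memory use grows. These results do not optimize batch sizes against a charge per batch.

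When nobody may wait, our problem is one of group repair, with idle servers as failed machines. Assaf and Shanthikumar (1987) proved that a threshold rule is optimal for exponential lifetimes. Ritchken and Wilson (1990) allow general lifetimes but optimize within a parametric class of group maintenance policies. The formula in Theorem 2 is the economic order quantity of Harris (1913), with backorders. What is new there is that it remains optimal when demand is generated by the manager's own earlier releases. We know of no earlier counterpart to Theorems 1 and 3.

We borrow several standard tools. The martingale decomposition of departures is as in Reed (2009). The comparison of entropy production with the Dirichlet form of a square root is familiar from Markov chains (Diaconis and Saloff-Coste 1996). The timetable in Section 6 is a cut-and-project set (Meyer 1972).

## 3. Model and Preliminaries

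There are $c$ servers, who work first-come-first-served and never idle while a customer waits. The system starts empty. The service times $S_1,S_2,\dots$ are independent copies of a positive random variable $S$ with distribution $G$ and tail $\bar G$. We choose the time unit so that $\mathrm ES=1$, and we write
$$\hat G(\omega)=\mathrm Ee^{i\omega S},\qquad \gamma(\omega)=1-\mathrm E\cos\omega S .$$

A *policy* releases batches at times and in sizes of its choice, finitely many in bounded time. It may use the history of the queue and independent randomization. Customers are available whenever it asks for them. The time $T_j$ at which customer $j$ starts service is thus determined by $S_1,\dots,S_{j-1}$ and the randomization.

Let $Q_t$ be the number in system and $I_t=(c-Q_t)^+$ the number of idle servers. Let $N_t$, $K_t$, and $D_t$ count the batches, service starts, and completions in $[0,t]$. For $\epsilon\in[0,1)$, a policy is *$(m,\lambda,\epsilon)$-feasible* if
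$$\liminf_{t\to\infty}\frac{\mathrm EK_t}{t}\ge m,\qquad \limsup_{t\to\infty}\frac{\mathrm EN_t}{t}\le\lambda,\qquad \limsup_{t\to\infty}\frac1t\int_0^t\mathrm P(Q_s>c)\,ds\le\epsilon. \tag{1}$$
We call these three quantities the throughput, the batch rate, and the exceedance probability. Our lower bounds also hold under the stronger requirement with $Q_s\ge c$ in place of $Q_s>c$.

Let $c_\epsilon(m,\lambda)$ be the least $c$ that admits a feasible policy. Given a cost $\mathcal C_0>0$ per server per unit time and a cost $\mathcal C_1>0$ per batch, the *optimal excess cost* is
$$V_\epsilon(m)=\inf_{\lambda>0}\big\{\mathcal C_0\,(c_\epsilon(m,\lambda)-m)+\mathcal C_1\lambda\big\}.$$

Refilling all idle servers every $1/\lambda$ time units wastes less than $1/\lambda$ per service. Hence $c_0(m,\lambda)\le\lceil m+m/\lambda\rceil$, and $V_\epsilon(m)=O(\sqrt m)$ for every $G$.

## 4. Timing for General Service: From Batches to Frequencies

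### 4.1. Intuition from the Infinite Server Queue

Suppose that the arrival rate of an infinite server queue oscillates with amplitude $m$ at frequency $\omega$. Its mean occupancy then oscillates with amplitude $m|1-\hat G(\omega)|/\omega$ (Eick et al. 1993). Batching at rate $\lambda$ should force an oscillation at some frequency of order at most $\lambda$, and the safety staffing must cover the response.

This argument is only a heuristic. A policy can mix frequencies, change them over time, and react to the service noise. The next result limits what it can gain by doing so.

**Proposition 1.** *Let $\epsilon\in[0,1)$ and $\mathrm ES^2\le\beta$. There is a constant $C$, depending only on $\epsilon$ and $\beta$, such that for all $m>0$ and $\lambda\ge1$,*
$$c_\epsilon(m,\lambda)-m+1\ \ge\ \frac mC\max\left\{\frac1{\log^2(2\lambda)}\min_{1\le\omega\le C\lambda}\frac{\gamma(\omega)}{\omega},\ \ \frac1\lambda\min_{1\le\omega\le C\lambda}\gamma(\omega)\right\}.$$

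### 4.2. The Cost of the Best Arrival Pattern

A single frequency nearly attains this bound. Our policy opens a short window once in every period $2\pi/\omega$ and keeps all servers busy during the window, using a logarithmic number of batches on average. It releases nothing between windows. Balancing the two costs leads to
$$\Psi(m)=\min_{\omega\ge1}\left\{\omega+m\,\frac{\gamma(\omega)}{\omega}\right\}.$$

**Theorem 1.** *Let $\epsilon\in(0,1)$ and $\beta\ge1$. There is a constant $C$, depending only on $\epsilon$, $\beta$, $\mathcal C_0$, and $\mathcal C_1$, such that for every $G$ with $\mathrm ES^2\le\beta$ and every $m\ge2$,*
$$\frac{\Psi(m)}{C\log^2m}\ \le\ 1+V_\epsilon(m)\ \le\ C\,\Psi(m)\log m .$$

The constant is uniform in $G$, so the theorem also tells us how regular service must be for timing to beat the square root.

**Corollary 1.** *Let $\epsilon\in(0,1)$, and let $S$ be gamma distributed with variance $\mathsf c_s^2\le1$. Then Theorem 1 holds with $\Psi(m)$ replaced by $\min\{1+m\mathsf c_s^2,\sqrt m\}$ and with $C$ independent of $\mathsf c_s$.*

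The two terms in this minimum come from very different patterns. When $\mathsf c_s$ is well above $m^{-1/4}$, the policy opens on the order of $\sqrt m$ windows per mean service time. When it is well below, about one window suffices.

## 5. Smooth Service Times: Half a Batch of Safety Staffing

If $S$ has a density, then $\hat G(\omega)\to0$ as $|\omega|\to\infty$. Under this condition we can remove the logarithms and the variance assumption, and find the exact constant.

**Theorem 2.** *Suppose that $\hat G(\omega)\to0$ as $|\omega|\to\infty$, and fix $\epsilon\in[0,1)$. If $\lambda\to\infty$ and $n=m/\lambda\to\infty$, then*
$$c_\epsilon(m,\lambda)-m\sim\tfrac12(1-\epsilon)^2\,n .$$
*Consequently, $V_\epsilon(m)\sim(1-\epsilon)\sqrt{2\,\mathcal C_0\mathcal C_1m}$ as $m\to\infty$.*

A simple rule attains these limits: release about $n$ customers whenever about $(1-\epsilon)n$ servers are idle. After the first, all of its batches have the same size, as in the controlled arrival pattern problem. Changing only their timing reduces the safety staffing from order $n\sqrt\lambda$ to order $n$. Knowing the elapsed service times brings no further gain at first order.

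## 6. Contrasting Even and Uneven Timetables

Now suppose that $S$ takes $d\ge2$ values $s=(s_1,\dots,s_d)$ with positive probabilities $p=(p_1,\dots,p_d)$. If the values are multiples of a common unit, refilling once per unit leaves no server idle. We consider the opposite case, in which $s$ is *badly approximable*. This means that for some $\kappa>0$,
$$|z\cdot s|\ge\kappa|z|^{-(d-1)}\qquad\text{for all nonzero }z\in\mathbb Z^d. \tag{2}$$
Condition (2) holds when $s$ is proportional to a basis of a real number field of degree $d$. An example is $d=2$ and $s_2/s_1=\sqrt2$.

**Theorem 3.** *Assume (2) and fix $\epsilon\in[0,1)$. As $m\to\infty$:*

1. *$V_\epsilon(m)=\Theta\big(m^{(d-1)/(2d)}\big)$.*
2. *This order is attained with no waiting by a policy whose batches arrive only at times in a timetable fixed in advance.*
3. *Every policy with no waiting whose batch epochs are evenly spaced has excess cost at least a constant times $m^{(d-1)/(2d-1)}$, however it chooses the batch sizes.*

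For two equally likely durations, the timetable consists of the times $is_1+js_2\ge0$ with $|i-j|\le R$. A server that starts at such a time also finishes at one, unless the random walk $i-j$ leaves $[-R,R]$. This happens only once in order $R^2$ services, and the server then loses time of order $1/R$. Taking $R=m^{1/4}$ gives a cost of order $m^{1/4}$. An even grid makes rounding errors on a fixed fraction of all services, and it costs at least order $m^{1/3}$.

## 7. Discussion and Conclusion

Once the epochs are controlled, the price of batching depends on how closely service completions can be kept in phase with releases. For any fixed density this effect is negligible, and the economic order quantity is asymptotically exact. For nearly constant or discrete durations it can change the order of the cost.

Two features of the model limit these conclusions. We do not charge for time that customers spend upstream before release. Also, the exceedance probability measures time rather than customers, so the policy behind Theorem 1 may make many customers wait within a window. The results with $\epsilon=0$ are free of this second concern. We have not determined whether the logarithms in Theorem 1 are necessary.

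## References

Altman E, Gaujal B, Hordijk A (2003) *Discrete-Event Control of Stochastic Networks: Multimodularity and Regularity* (Springer).

Assaf D, Shanthikumar JG (1987) Optimal group maintenance policies with continuous and periodic inspections. *Management Science* 33(11):1440–1452.

Cassels JWS (1959) *An Introduction to the Geometry of Numbers* (Springer).

Daw A, Fralix B, Pender J (2020) Non-stationary queues with batch arrivals. arXiv:2008.00625.

Daw A, Hampshire RC, Pender J (2019) How to staff when customers arrive in batches. arXiv:1907.12650.

de Graaf W, Scheinhardt WR, Boucherie RJ (2017) Shot-noise fluid queues and infinite-server systems with batch arrivals. *Performance Evaluation* 116:143–155.

Diaconis P, Saloff-Coste L (1996) Logarithmic Sobolev inequalities for finite Markov chains. *Annals of Applied Probability* 6(3):695–750.

Dimitriou I, van Leeuwaarden J (2026) Pooled testing under congestion: Operational scaling laws for pool-size selection. arXiv:2610.37729.

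Eick SG, Massey WA, Whitt W (1993) $M_t/G/\infty$ queues with sinusoidal arrival rates. *Management Science* 39(2):241–252.

Hajek B (1985) Extremal splittings of point processes. *Mathematics of Operations Research* 10(4):543–556.

Harris FW (1913) How many parts to make at once. *Factory, The Magazine of Management* 10(2):135–136, 152.

Jin X, Pang G, Pei Q, Xu L (2026) Many-server queues with heavy-tailed batch arrivals and reneging. arXiv:2612.05182.

Maurer A (2003) A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics* 4(1), Article 15.

Meyer Y (1972) *Algebraic Numbers and Harmonic Analysis* (North-Holland).

Reed J (2009) The $G/GI/N$ queue in the Halfin–Whitt regime. *Annals of Applied Probability* 19(6):2211–2269.

Ritchken P, Wilson JG (1990) $(m,T)$ group maintenance policies. *Management Science* 36(5):632–639.

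Wang S, Pang G (2026) Optimal batching with abandonment: Threshold policies under risk-neutral and risk-sensitive criteria. arXiv:2611.11281.

Wu J, Guo B, Ning L, Liu I, Wu C, Zheng T, Yiu SM (2026) Starting times for identical jobs whose memory use grows until they end. arXiv:2605.00528.

# Appendix

Appendix A develops the entropy inequality and proves Proposition 1. Appendices B, C, and D prove Theorems 1, 2, and 3. The constant $C$ may change from line to line.

## A. Proofs of the General Lower Bounds

In this section, $o(\cdot)$ refers to the horizon $\tau\to\infty$ with everything else fixed.

### A.1. Work Conservation and Notation

**Lemma 1.** *Under every policy, $\ c\tau\le \mathrm EK_\tau+\mathrm E\int_0^\tau I_t\,dt\le c\tau+o(\tau)$.*

*Proof.* For any $L>0$, the total busy time in $[0,\tau]$ lies between $\sum_{T_j\le\tau}(S_j\wedge L)-cL$ and $\sum_{T_j\le\tau}S_j$. Take expectations, using the independence of $S_j$ and $T_j$. The upper estimate gives the left inequality. The lower estimate gives $\mathrm EK_\tau=O(\tau)$. It then gives the right inequality with error $cL+O(\tau)\,\mathrm E(S-L)^+$, and $L$ is arbitrary. ∎

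The lower estimate also shows that $K_\tau$ has all moments. Applied to any interval of a given length, it bounds the mean number of starts in that interval.

Fix a policy with throughput at least $m$. Then $c\ge m$. Put
$$\Delta=\frac{c-m+1}{c},\qquad\theta=\frac{\mathrm EK_\tau}{c\tau}\le1+o(1).$$
We wrap time around the circle $\mathbb T=\mathbb R/\tau\mathbb Z$ and define the random measures
$$\mathsf K=\frac1c\sum_{T_j\le\tau}\delta_{T_j},\qquad \mathsf D=\frac1c\sum_{T_j\le\tau}\delta_{T_j+S_j},\qquad \mathsf M=\mathsf D-G*\mathsf K .$$
Kernels on $\mathbb R$ act by convolution with the periodic extension. For random functions on $\mathbb T$, let $\|F\|_q^q=\tau^{-1}\mathrm E\int_{\mathbb T}|F|^q$, and let $\langle\cdot,\cdot\rangle$ be the corresponding inner product. Lemma 1 gives $\|I\|_1\le c-m+o(1)$.

Fourier coefficients on $\mathbb T$ are normalized by $1/\tau$ and indexed by $\omega\in(2\pi/\tau)\mathbb Z$. The terms $\mathbf 1\{T_j\le\tau\}e^{i\omega T_j}(e^{i\omega S_j}-\hat G(\omega))$ are martingale differences in $j$. Therefore
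$$\mathrm E|\hat{\mathsf M}(\omega)|^2=\frac{\theta}{c\tau}\big(1-|\hat G(\omega)|^2\big)\le\frac{\theta}{c\tau}\min\{1,2\gamma(\omega)\}. \tag{3}$$

For $h>0$, let $\phi_h(t)=e^{-|t|/h}/(2h)$, so that $\hat\phi_h(\omega)=1/(1+h^2\omega^2)$. Define
$$k_h=\phi_h*\mathsf K,\qquad v_h=\sqrt{1+k_h},\qquad \sigma_h=\sum_\omega \mathrm E|\hat v_h(\omega)|^2\,\delta_\omega .$$
Thus $k_h$ is the start rate per server, smoothed at scale $h$. It satisfies $|k_h'|\le k_h/h$ almost everywhere. The measure $\sigma_h$ has total mass $1+\theta\le2+o(1)$.

### A.2. The Entropy Inequality and Its Companions

**Lemma 2.** *For every $h>0$, $\ \int\gamma\,d\sigma_h\le\Delta/h+o(1)$.*

*Proof.* Drop the subscript $h$. Put $X=\int\gamma\,d\sigma$ and $f=\log(1+k)$. Parseval's identity gives
$$2X=\int\|v-v(\cdot+s)\|_2^2\,dG(s).$$
Apply the inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ with $a=1+k(t)$ and $b=1+k(t+s)$. Integrals over $\mathbb T$ are shift invariant, so
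$$2X\le\int\big\langle 1+k,\ f-f(\cdot+s)\big\rangle\,dG(s)=\langle f,\ k-G*k\rangle=\langle f,\phi*(\mathsf K-\mathsf D)\rangle+\langle f,\phi*\mathsf M\rangle .$$

For the first term, note that $F=\phi*f$ is nonnegative and $(1/h)$-Lipschitz. On each server, pair every start except the first with the preceding completion. The server is idle between the two, so
$$\int F\,d(\mathsf K-\mathsf D)\le\frac1{ch}\int_0^\tau I_t\,dt+\max f .$$
For $\tau\ge2h$ we have $\max f\le\log(1+K_\tau/(ch))$, whose mean is $O(\log\tau)$. The first term is therefore at most $(c-m)/(ch)+o(1)$.

For the second term, $f=2\log v$ and $v\ge1$, so $|f(t)-f(t+s)|\le2|v(t)-v(t+s)|$. Hence $\sum_\omega2\gamma(\omega)\,\mathrm E|\hat f(\omega)|^2\le8X$. Also, $\tau^{-1}\sum_\omega\hat\phi(\omega)^2\to\int\phi^2=1/(4h)$. By (3) and the Cauchy–Schwarz inequality,
$$\langle f,\phi*\mathsf M\rangle\le\sqrt{\frac{8X}{4ch}}+o(1)\le X+\frac1{2ch}+o(1).$$
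Adding the two estimates proves the lemma. ∎

Below we regard $\bar G$ as a probability density on $[0,\infty)$.

**Lemma 3.** *Let $h,\Omega>0$, and let $\rho$ be a probability density on $\mathbb R$. Up to $o(1)$ terms,*

1. *$\|k_h-\rho*k_h\|_1^2\le16\int(1-\operatorname{Re}\hat\rho)\,d\sigma_h$;*
2. *$\sigma_h\{|\omega|>\Omega\}\le(h\Omega)^{-2}$;*
3. *$\|\bar G*k_h-1\|_1\le4\sqrt\Delta$.*

*Proof.* For part 1, use $\|k_h-k_h(\cdot-s)\|_1\le2\|v_h\|_2\|v_h-v_h(\cdot-s)\|_2$. Average over $\rho$, and apply Jensen's inequality and Parseval's identity.

For part 2, the bound $|v_h'|\le v_h/(2h)$ gives $\int\omega^2\,d\sigma_h\le(1+\theta)/(4h^2)$.

For part 3, fix $t\in[0,\tau)$ and let $\psi_t=\sum_{T_j\le t}\bar G(t-T_j)$. Then
$$c-I_t-\psi_t=\sum_{T_j\le t}\big(\mathbf 1\{S_j>t-T_j\}-\bar G(t-T_j)\big)$$
is a sum of martingale differences. Its second moment is at most $\mathrm E\psi_t=\mathrm E(c-I_t)\le c$. Since $(\bar G*\mathsf K)(t)\ge\psi_t/c$,
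$$\|(1-\bar G*\mathsf K)^+\|_1\le\frac{c-m}c+\frac1{\sqrt c}+o(1)\le2\sqrt\Delta+o(1).$$
The mean of $\bar G*\mathsf K$ is $\theta\le1+o(1)$, so the negative part obeys the same bound. Convolving with $\phi_h$ does not increase the norm. ∎

Between batches, $Q$ is nonincreasing. Once $Q\le c$, nobody starts service until the next batch. So, apart from finitely many points, $\{t\in[0,\tau]:Q_t\le c\}$ is a union of at most $N_\tau+1$ open intervals that contain no arrivals and no starts. We call these intervals *lulls*.

**Lemma 4.** *If the policy is $(m,\lambda,\epsilon)$-feasible, then $\|k_h-1\|_1\ge\frac12(1-\epsilon-4h\lambda)-o(1)$.*

*Proof.* On a lull, $k_h(t)=ae^{-t/h}+be^{t/h}$ with $a,b\ge0$. If $a,b>0$, this is a multiple of $\cosh((t-t_0)/h)$ for some $t_0$. Since $\cosh(x+2)>3\cosh x$ for $x\ge0$, it lies in $[\frac12,\frac32]$ on a set of length at most $4h$. The same is clear if $ab=0$. Now sum over the lulls, whose mean total length is at least $(1-\epsilon)\tau-o(\tau)$. ∎

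### A.3. Proof of Proposition 1

Take a feasible policy, and set
$$a=\frac{1-\epsilon}4,\qquad h_0=\frac a{2\lambda},\qquad\Omega=\frac{48}{ah_0}.$$
Let $\Gamma$ and $\Gamma'$ be the minima of $\gamma(\omega)/\omega$ and $\gamma(\omega)$ over $[1,\Omega]$. We may assume that they are positive. Note that $\Gamma\le1$ and $\Gamma'\le2$. Since $c-m+1\ge m\Delta$, it suffices to show that $\Delta\ge\Gamma'/(C\lambda)$ and $\Delta\ge\Gamma/(C\log^2(2\lambda))$. We omit $o(1)$ terms. By Lemma 4, $\|k_{h_0}-1\|_1\ge a$.

For integers $\ell$ we have $\gamma(\ell\omega)\le\ell^2\gamma(\omega)$. Using $\ell=\lceil1/|\omega|\rceil$ when $0<|\omega|<1$, we obtain
$$\gamma(\omega)\ge\tfrac14\Gamma\,(|\omega|\wedge\omega^2)\quad\text{and}\quad\gamma(\omega)\ge\tfrac14\Gamma'\,(1\wedge\omega^2)\qquad\text{for }|\omega|\le\Omega. \tag{4}$$

The density $\rho=\bar G$ has mean at most $\beta/2$. Thus, for any $\eta\in(0,1]$,
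$$1-\operatorname{Re}\hat\rho(\omega)\le2\wedge\beta|\omega|\le\beta\eta+2\eta^{-2}(1\wedge\omega^2).$$
Choose $\eta$ so that $4\sqrt{2\beta\eta}=a/4$. For $h\ge h_0$ we have $4\sqrt2/(h\Omega)\le a/8$, so the three parts of Lemma 3 give
$$\|k_h-1\|_1\le4\sqrt\Delta+\frac{3a}8+C\Big(\int_{|\omega|\le\Omega}(1\wedge\omega^2)\,d\sigma_h\Big)^{1/2}. \tag{5}$$
At $h=h_0$, Lemma 2 and (4) bound the integral by $4\Delta/(h_0\Gamma')$. Hence $5a/8\le C\sqrt{\Delta/(h_0\Gamma')}$, which is the first required inequality.

For the second, put $x=\Delta/\Gamma\ge\Delta$ and $h_i=2^ih_0$. Choose $J$ with $h_J\in(\frac12,1]$, so that $1\le J\le C\log(2\lambda)$. Comparing Fourier transforms shows that
$$k_h-k_{2h}=\tfrac34(k_h-\phi_{2h}*k_h).$$
For $h\le1$ we have $1-\hat\phi_{2h}(\omega)\le\min\{1,\,4h(|\omega|\wedge\omega^2)\}$. Lemmas 2 and 3 and (4) therefore yield
$$\|k_h-k_{2h}\|_1\le3\sqrt{16x+(h\Omega)^{-2}}\le12\sqrt x+\frac3{h\Omega}.$$
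Sum this over $h_0,\dots,h_{J-1}$. Then apply (5) at $h_J$, where the integral is at most $8x$. The result is
$$a\le12J\sqrt x+\frac a8+4\sqrt x+\frac{3a}8+C\sqrt x .$$
Thus $x\ge1/(CJ^2)$, as required. ∎

## B. Proofs of Theorem 1 and Corollary 1

Taking $\omega=\sqrt m$ shows that $1\le\Psi(m)\le3\sqrt m$.

### B.1. The Lower Bound

Let $\lambda>0$, and put $c=c_\epsilon(m,\lambda)$ and $\lambda_1=\max\{\lambda,1\}$. If $\lambda_1>m$, then $\Psi(m)\le3\lambda_1$. Otherwise, Proposition 1 gives
$$\Psi(m)\le C\lambda_1+m\min_{1\le\omega\le C\lambda_1}\frac{\gamma(\omega)}\omega\le C(1+\lambda+c-m)\log^2m .$$
Take the infimum over $\lambda$. ∎

### B.2. The Upper Bound

Let $\omega_*$ attain the minimum in $\Psi(m)$, and put $\gamma_*=\gamma(\omega_*)$.

*Step 1: tuning the frequency.* We find $\omega$ with
$$|\omega-\omega_*|\le\tfrac13,\qquad|1-\hat G(\omega)|\le12\beta\gamma_*. \tag{6}$$
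Let $g=\sqrt{2\gamma_*}$, which is the $L^2$ norm of $1-e^{i\omega_*S}$. If $g>1/(6\beta)$, take $\omega=\omega_*$, since $|1-\hat G(\omega_*)|\le g\le6\beta g^2$.

Otherwise, consider the interval $|\omega-\omega_*|\le2g$. There $\sqrt{2\gamma(\omega)}\le g+2g\sqrt\beta\le3g\sqrt\beta$, and so
$$\frac d{d\omega}\mathrm E\sin\omega S=1-\mathrm E[S(1-\cos\omega S)]\ge1-3\beta g\ge\tfrac12 .$$
Since $|\mathrm E\sin\omega_*S|\le g$, the interval contains a zero $\omega$ of $\mathrm E\sin\omega S$. At this zero, $|1-\hat G(\omega)|=\gamma(\omega)\le9\beta\gamma_*$.

*Step 2: throughput.* The *windows* are the intervals $[2\pi i/\omega,\ (2\pi i+\epsilon/3)/\omega]$ for $i\ge0$. Each has length at most $\frac12$. Consider any policy that keeps all servers busy during the windows.

Fix a smooth $2\pi$-periodic function $F$ with $F'=-1$ on $[\epsilon/3,2\pi]$, and put $f(t)=F(\omega t)/\omega$. Taylor's theorem and periodicity give
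$$|F(x+y)-F(x)-F'(x)\sin y|\le C(1-\cos y).$$
With (6), this implies that $\mathrm Ef(t+S)-f(t)\le w$ for all $t$, where $w=C\gamma_*/\omega_*$. Servers are idle only when $f'=-1$. Integrating $f'$ over $[0,\tau]$ for each server therefore gives
$$\int_0^\tau I_t\,dt\le\sum_{T_j\le\tau}\big(f(T_j+S_j)-f(T_j)\big)+4c\max|f| .$$
By Lemma 1, $c\tau\le(1+w)\,\mathrm EK_\tau+O(1)$. Hence $c=\lceil(1+w)m\rceil\le Cm$ servers achieve throughput at least $m$.

*Step 3: the batches.* Release a batch exactly when a server would otherwise be idle during a window. The batch fills all idle servers and contains $b$ further customers, chosen as follows.

Let $R$ be the number of completions after the release and up to the end of the window. Let $M$ be its conditional mean given the history. The law of $R$ does not depend on $b$, because the servers stay busy in any case. Given the history, the unfinished service times are independent. So $R$ is distributed as a sum of $c$ independent delayed renewal counts $R_i$.

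The Paley–Zygmund inequality gives $G(\frac12)\le q:=1-1/(4\beta)$. Hence, conditionally, $\mathrm P(R_i\ge r)\le q^{r-1}\mathrm P(R_i\ge1)$. It follows that $M\le4\beta c$ and $\sum_i\mathrm ER_i^2\le32\beta^2M$. Independent nonnegative summands satisfy $\mathrm P(R\le M-x)\le\exp(-x^2/(2\sum_i\mathrm ER_i^2))$ (Maurer 2003). Thus
$$\mathrm P(R\le M/2\mid\text{history})\le e^{-M/(256\beta^2)}.$$

Let $L=256\beta^2\log(m/\eta)$, where $\eta\in(0,\frac14]$ is a constant chosen in Step 5. Call the release *large* if $M\ge L$. Take $b=\lfloor M/2\rfloor$ at a large release and $b=0$ otherwise. At a large release, the probability above is at most $\eta/m$.

*Step 4: the batch rate.* The next release in the same window, if any, occurs at the $(b+1)$st completion. Let $M'$ be its value of $M$, with $M'=0$ if there is none. At a large release, conditionally on the history,
$$\mathrm EM'\le\mathrm E(R-M/2)^+=M/2+\mathrm E(M/2-R)^+\le3M/4 .$$
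The first $r+1$ releases of a window are therefore all large with probability at most $4\beta c(3/4)^r$. So the initial run of large releases has mean length at most $C\log m$.

After the first release that is not large, each further release requires a further completion. The mean number of these completions is less than $L$. Hence the batch rate is at most $C\omega L$, with $C$ independent of $\eta$.

*Step 5: exceedance.* Say that a release *overruns* if $R<b$. Since $\omega\le4\sqrt m$, overruns occur at a rate
$$r_0\le C\omega L\,\eta/m\le C\eta\,m^{-1/2}\log(m/\eta).$$
This tends to zero with $\eta$, uniformly in $m\ge2$.

If someone is waiting outside a window, then the latest release overran. Consider the stretch from an overrunning release until its last customer starts. These stretches are disjoint. During each one, all servers are busy, and they work on at most $c+b\le3\beta c$ customers. Split each service into its first $y=\beta/\epsilon$ time units and the remainder. The total length of the stretches in $[0,\tau]$ is then at most
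$$3\beta y\cdot\#\{\text{overruns by }\tau\}+\frac1c\sum_{T_j\le\tau}(S_j-y)^+ .$$
Now $\mathrm E(S-y)^+\le\beta/(4y)=\epsilon/4$, and the windows cover a fraction $\epsilon/(6\pi)$ of time. The exceedance probability is thus at most $\epsilon/(6\pi)+3\beta yr_0+\epsilon/4$. This is below $\epsilon$ for a suitable $\eta=\eta(\epsilon,\beta)$.

The excess cost of this policy is at most $\mathcal C_0(1+mw)+C\omega\log m\le C\Psi(m)\log m$. ∎

### B.3. Proof of Corollary 1

Take $\beta=2$. Bernoulli's inequality gives
$$|\hat G(\omega)|^2=(1+\mathsf c_s^4\omega^2)^{-1/\mathsf c_s^2}\le\frac1{1+\mathsf c_s^2\omega^2}.$$
Hence $\gamma(\omega)\ge\frac12(1-|\hat G(\omega)|^2)\ge\frac14\min\{1,\mathsf c_s^2\omega^2\}$, and so $\Psi(m)\ge\frac14\min\{1+m\mathsf c_s^2,\sqrt m\}$. The matching upper bound follows from $\gamma(2\pi)\le2\pi^2\mathsf c_s^2$ and $\Psi(m)\le3\sqrt m$. ∎

## C. Proof of Theorem 2

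We consider sequences of systems with $G$ fixed. Limits are taken first as $\tau\to\infty$ and then along the sequence. We set $D_t=0$ for $t<0$.

### C.1. Completions Cannot Be Bunched

**Lemma 5.** *Suppose that $\hat G(\omega)\to0$ as $|\omega|\to\infty$. Let $\lambda\to\infty$ and $c/\lambda\to\infty$, and consider any policies with throughput at least $c-O(c/\lambda)$. Then, for each $u>0$,*
$$\limsup_{\tau\to\infty}\frac1\tau\,\mathrm E\int_0^\tau\left|\frac{D_t-D_{t-u/\lambda}}{c/\lambda}-u\right|dt\longrightarrow0 .$$

*Proof.* Fix $L\ge u$ and put $h=L/\lambda$. Here $\Delta=O(1/\lambda)$, so Lemma 2 gives $\limsup\int\gamma\,d\sigma_h\le C/L$.

The assumption on $\hat G$ makes $G$ nonlattice and keeps $\gamma$ bounded away from zero outside each neighborhood of the origin. So, for $\rho=\bar G$ and every $\eta>0$, there is $C_\eta$ with $1-\operatorname{Re}\hat\rho\le\eta+C_\eta\gamma$. Parts 1 and 3 of Lemma 3 now give
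$$\limsup\|k_h-1\|_1\le\delta(L),\qquad\text{where }\delta(L)\to0\text{ as }L\to\infty .$$

Let $\chi$ be the uniform density on $[0,u/\lambda)$. Write $\mathsf K=\mathsf K'+\mathsf K''$, where $\mathsf K''$ is the restriction of $\mathsf K$ to $\{k_h>6\}$.

If $k_h(t)>6$, then $k_h>2$ on $[t-h,t+h]$, and so $(\phi_h*\mathbf 1\{k_h>2\})(t)\ge\frac12$. The mass of $\mathsf K''$ is therefore at most $2\int k_h\mathbf 1\{k_h>2\}$. This gives $\|\chi*\mathsf K''\|_1\le4\|k_h-1\|_1$.

An interval of length at most $h$ that contains an atom of $\mathsf K'$ has $\mathsf K$-mass at most $12eh$. This gives $0\le\chi*\mathsf K'\le12eL/u$.

Let $H$ denote convolution with $G-G*\phi_h$. Its norm on $L^1$ is at most $2$. Its norm on $L^2$ is at most $\sup_\omega|\hat G(\omega)|(1\wedge h^2\omega^2)$, which tends to zero. Decompose
$$\chi*\mathsf D-1=\chi*\mathsf M+H(\chi*\mathsf K')+H(\chi*\mathsf K'')+G*\chi*(k_h-1).$$
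By (3), $\|\chi*\mathsf M\|_2^2\le\theta\lambda/(uc)\to0$. The second term also tends to zero in $L^2$. The last two terms have total $L^1$ norm at most $9\|k_h-1\|_1$. Letting $L\to\infty$ shows that $\|\chi*\mathsf D-1\|_1\to0$.

Finally, on $[0,\tau)$ the function $\chi*\mathsf D$ differs from $\lambda(D_t-D_{t-u/\lambda})/(uc)$ only through customers who start by $\tau$ and finish after $\tau-u/\lambda$. Their mean number is bounded in $\tau$, so they do not affect the limit. ∎

### C.2. The Upper Bound

Fix $\epsilon'\in(0,\epsilon)$, or $\epsilon'=0$ if $\epsilon=0$. Fix also $\alpha>(1-\epsilon')^2/2$. Set
$$c=\lceil m+\alpha n\rceil,\qquad b=\lceil c/\lambda\rceil\sim n,\qquad r=\lfloor\epsilon'b\rfloor .$$
Release $c+r$ customers at time zero and $b$ more at every $b$th completion. The batch rate is at most $c/b\le\lambda$. Moreover, $Q_t=c+r-bU_t$, where $U_t$ is the fractional part of $D_t/b$. Since $I_t<b$, the throughput is at least $c-b$, and Lemma 5 applies.

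Let $\ell$ be a nonzero integer and take $u=1/(2|\ell|)$. By Lemma 5, $e^{2\pi i\ell U_t}+e^{2\pi i\ell U_{t-u/\lambda}}$ tends to zero in time-averaged mean. The time averages of the two summands differ by $O(1/\tau)$, so each tends to zero. By Weyl's criterion, the time-averaged law of $U_t$ converges to the uniform law.

The exceedance probability therefore tends to $\epsilon'$, and it is exactly zero if $\epsilon'=0$. The mean of $I_t=(bU_t-r)^+$ is asymptotic to $(1-\epsilon')^2n/2$. By Lemma 1, the throughput is eventually at least $m$. Letting $\alpha\downarrow(1-\epsilon')^2/2$ and $\epsilon'\uparrow\epsilon$ gives
$$\limsup\frac{c_\epsilon(m,\lambda)-m}n\le\frac{(1-\epsilon)^2}2 .$$

### C.3. The Lower Bound and the Optimal Cost

Take feasible policies with $c=c_\epsilon(m,\lambda)$. By the upper bound, $c-m=O(n)$ and $c/\lambda\sim n$, so Lemma 5 applies.

If $[t-u/\lambda,t]$ lies in a lull, then $I_t\ge D_t-D_{t-u/\lambda}$. This requirement excludes at most $u/\lambda$ time units from each lull. Such times $t$ therefore make up a mean fraction of at least $1-\epsilon-u-o(1)$.

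For $0<x<u$, Lemma 5 now shows that $I_t>xn$ for an asymptotic fraction of time at least $1-\epsilon-u$. Let $u\downarrow x$ and integrate over $x$. Lemma 1 and Fatou's lemma give
$$\liminf\frac{c-m}n\ge\int_0^{1-\epsilon}(1-\epsilon-x)\,dx=\frac{(1-\epsilon)^2}2 .$$

In the definition of $V_\epsilon(m)$ we may restrict attention to $\lambda=O(\sqrt m)$. Replacing $\lambda$ by $\max\{\lambda,m^{1/4}\}$ adds at most $o(\sqrt m)$ to the cost. On the remaining range, the first assertion of the theorem holds uniformly. Hence
$$V_\epsilon(m)\sim\min_{\lambda>0}\left\{\frac{\mathcal C_0(1-\epsilon)^2m}{2\lambda}+\mathcal C_1\lambda\right\}=(1-\epsilon)\sqrt{2\,\mathcal C_0\mathcal C_1m}.\qquad∎$$

## D. Proof of Theorem 3

Constants in this section may depend on $G$.

### D.1. A Lattice Estimate

The following is a standard transference argument from the geometry of numbers. For $z\in\mathbb R^d$, let $z^\star=z-(z\cdot s)p$. Since $p\cdot s=1$, we have $z^\star\in s^\perp$, and the unit vectors satisfy $\sum_ip_ie_i^\star=0$. For $R\ge1$, consider the lattice
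$$\Lambda_R=\{(z^\star/R,\ R^{d-1}z\cdot s):z\in\mathbb Z^d\}\subset s^\perp\times\mathbb R .$$
Its covolume does not depend on $R$. If a nonzero point of $\Lambda_R$ has length $\delta$, then $|z|\le2\delta R$ and $|z\cdot s|\le\delta R^{1-d}$. Condition (2) then gives $\delta^d\ge2^{1-d}\kappa$. So the lattices $\Lambda_R$ are uniformly separated.

By Minkowski's second theorem (Cassels 1959, Chapter VIII), the product of the successive minima is at most a dimensional constant times the covolume. All the successive minima of $\Lambda_R$ are therefore bounded uniformly in $R$, and so is its covering radius. Let $\varrho\ge2$ be a bound on that radius. Then, for every $R\ge1$ and $t\in\mathbb R$, there is $z\in\mathbb Z^d$ with
$$|z^\star|\le\varrho R,\qquad t\le z\cdot s\le t+2\varrho R^{1-d}. \tag{7}$$

For $x\ge1/(2\pi)$, apply (7) with $R^{d-1}=4\varrho x$ and $t=1/(4x)$. This gives $z$ with $|z|\le CR$ and $x\,z\cdot s\in[\frac14,\frac34]$. Thus $|z\cdot(xs-y)|\ge\frac14$ for every $y\in\mathbb Z^d$, and
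$$\operatorname{dist}(xs,\mathbb Z^d)\ge x^{-1/(d-1)}/C. \tag{8}$$

### D.2. The Timetable

Let
$$\mathcal A=\{z\cdot s:\ z\in\mathbb Z^d,\ |z^\star|\le2\varrho R\}\cap[0,\infty).$$
By uniform separation, $\mathcal A$ has at most $CR^{d-1}$ points in any unit interval.

Give each server a label $z\in\mathbb Z^d$, initially $0$, such that $z\cdot s$ is the start time of its current service. After a service of length $s_i$, replace $z$ by $z+e_i$. If the new label satisfies $|z^\star|\le2\varrho R$, release a customer for that server at once. Otherwise *reset* the server. That is, replace its label by one that satisfies (7) at the current time $t$, and release its next customer at the time indicated by the new label.

All releases occur in $\mathcal A$, and nobody waits. The batch rate is at most $CR^{d-1}$.

Since $\sum_ip_ie_i^\star=0$, each service raises $|z^\star|^2$ by $\sum_ip_i|e_i^\star|^2$ in conditional mean. Each reset lowers it by at least $3\varrho^2R^2$. It starts at zero and stays nonnegative. The services begun by time $\tau$ therefore cause at most $CR^{-2}\,\mathrm EK_\tau$ resets on average. Each reset idles one server for at most $2\varrho R^{1-d}$, so
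$$\mathrm E\int_0^\tau I_t\,dt\le CR^{-(d+1)}\,\mathrm EK_\tau .$$
By Lemma 1, $c=\lceil m(1+CR^{-(d+1)})\rceil$ servers suffice. The choice $R=m^{1/(2d)}$ gives excess cost $O(m^{(d-1)/(2d)})$.

### D.3. The Two Lower Bounds

For $\omega\ge1$, inequality (8) gives
$$\gamma(\omega)\ge8\Big(\min_ip_i\Big)\operatorname{dist}\Big(\frac{\omega s}{2\pi},\mathbb Z^d\Big)^2\ge\omega^{-2/(d-1)}/C .$$
The second bound in Proposition 1 then yields, for $\lambda\ge1$,
$$c_\epsilon(m,\lambda)-m+1\ge m\lambda^{-(d+1)/(d-1)}/C.$$
At least one of $\lambda$ and $m\lambda^{-(d+1)/(d-1)}$ is at least $m^{(d-1)/(2d)}$. For $\lambda<1$, use $c_\epsilon(m,\lambda)\ge c_\epsilon(m,1)$. Together with Section D.2, this proves parts 1 and 2.

Finally, suppose that the batch epochs have spacing $1/\lambda$ and nobody waits. All starts then lie on the grid of epochs. A service of length $S$ thus makes its server unavailable for $\lceil\lambda S\rceil/\lambda$ time units, so $c\ge m\,\mathrm E\lceil\lambda S\rceil/\lambda$. If $\lambda<\frac12$, this gives $c\ge2m$. Otherwise, (8) gives
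$$c-m\ge\frac m\lambda\,\mathrm E\big(\lceil\lambda S\rceil-\lambda S\big)\ge m\lambda^{-d/(d-1)}/C .$$
At least one of $\lambda$ and $m\lambda^{-d/(d-1)}$ is at least $m^{(d-1)/(2d-1)}$, which proves part 3. ∎
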